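# Storage Limits for Online Updating Tests of the Proportional Hazards Assumption with Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online updating tests of the proportional hazards (PH) assumption discard each block of survival data after adding it to a few summaries. We determine how much power this must cost when the blocks share a baseline hazard but may differ in their time-dependent covariates. Consider $N$ subjects followed over a fixed period, with a fixed number of bounded covariates and nondegenerate pooled information. Let the covariate paths have average total variation at most $J$, let the baseline hazard have Hölder smoothness $s\ge0$, and assume $m^*=\min\{J,N^{1/(2s)}\}\le N/\log N$. We prove that no test keeping $m\ge\log N$ bits between blocks can uniformly detect a coefficient trend of a given smooth shape whose size is of smaller order than

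$$\max\Big[N^{-1/2},\ \min\big\{(J/Nm)^{1/2},\ (Nm)^{-s/(2s+1)}\big\}\Big].$$

The bound holds for two or more blocks, and for $R$ passes over the data with $Rm$ in place of $m$. When the block size is at least a constant multiple of $\log N$ and a fixed share of each block is not censored early, we construct a one-pass test that attains the bound with a polylogarithmic factor more storage. The detection rate of the pooled data thus costs $m^*$ bits, up to logarithmic factors.

## 1 Introduction

Large survival datasets are usually assembled one entry cohort at a time. Subjects who enter together often share an exposure history, such as air pollution for patients or interest rates for houses on the market. Much of the information about such an exposure then comes from comparing different cohorts at the same follow-up time. The partial likelihood of Cox (1972) makes these comparisons through its risk sets, as does the test of the proportional hazards (PH) assumption of Grambsch and Therneau (1994). Both need the cohorts to be available together.

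Building on Schifano et al. (2016), Xue et al. (2018) proposed a PH test that needs only the current block and $O(p^2)$ stored numbers, where $p$ is the number of covariates. Their model allows time-dependent covariates. They showed that their statistic has the same limiting null distribution as the pooled statistic, and found comparable or higher power in simulations where all blocks had the same covariate distribution. Their risk sets are formed within blocks, so a natural improvement would be a statistic of similar storage cost that also recovers the comparisons between blocks. We ask whether one exists.

Other work gives distributed and mini-batch Cox estimators that attain the full-data rate under homogeneous sampling (Wang et al., 2018; Bayle et al., 2023; Zeng et al., 2024). Hu et al. (2024) share information across sites by updating a basis expansion for the baseline hazard. Hung and Yu (2025) study the limits of Cox regression under privacy constraints. Memory lower bounds are available for mean estimation (Wu et al., 2026) and nonparametric regression (Quan and Lin, 2022). We are not aware of a storage lower bound for the Cox model.

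In this article we find the smallest departure from PH that can be detected with a given amount of storage, up to logarithmic factors and under conditions C1–C4 below. For time-fixed covariates, polylogarithmic storage gives the rate $N^{-1/2}$, even if all the information lies between blocks. For bounded covariate paths of unrestricted variation and a baseline hazard of smoothness $s>1/2$, that rate requires order $N^{1/(2s)}$ bits, even when $p=1$. This exceeds the order $N^{1/(2s+1)}$ needed to estimate an entire regression function of the same smoothness (Quan and Lin, 2022). With no smoothness, there are streams on which $m\ge\log N$ bits are worth only $O(m\log N)$ subjects. A fixed number of extra passes changes none of these conclusions. The lower bound adapts an argument of Hadar et al. (2019) to counting process data.

Section 2 sets out the model. Section 3 defines online tests, constructs two of them and states the main results. Section 4 presents the example behind the lower bound, and Section 5 is a discussion. Proofs are in Appendix A.

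## 2 Cox Model for a Stream of Blocks

### 2.1 Notation and Preliminaries

The stream consists of blocks $B_1,\dots,B_K$ of $n$ subjects each, and $N=nK$. Follow-up time runs over $[0,1]$. Subject $i$ has a measurable covariate path $X_i(t)\in\mathbb R^p$ and a censoring time $C_i\le1$, both treated as fixed. The event times $T_i^*$ are independent, with hazards

$$\lambda_i(t)=\lambda_0(t)\exp\big[X_i(t)^\top\{\beta+G(t)\theta\}\big].\tag{1}$$

Here $G=\mathrm{diag}(g_1,\dots,g_p)$ is known, and each $g_l$ is infinitely differentiable and nonconstant on $[0,1]$. The identity transformation is an example. The PH hypothesis is $\theta=0$.

We observe the covariates, $T_i=\min(T_i^*,C_i)$ and $\delta_i=I(T_i^*\le C_i)$. Let $Y_i(t)=I(T_i\ge t)$ and $N_i(t)=I(T_i\le t,\delta_i=1)$. With $Z_i=(X_i^\top,X_i^\top G)^\top$ and $\gamma=(\beta^\top,\theta^\top)^\top$, the exponent in (1) is $\gamma^\top Z_i(t)$.

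For $J\in[1,\infty]$ and $s\ge0$, let $\mathcal P(J,s)$ be the set of designs and parameters satisfying the following conditions.

**C1.** $|X_i(t)|\le A$ and $|\gamma|\le A$, and the total variation of $X_i$, averaged over $i$, is at most $J$.

**C2.** The set $\mathcal U=\{i:C_i=1\}$ contains at least $n/A$ subjects of each block.

**C3.** For all $u\in\mathbb R^{2p}$,
$$\int_0^1\min_{z\in\mathbb R}\frac1N\sum_{i\in\mathcal U}\{u^\top Z_i(t)-z\}^2\,dt\ge|u|^2/A.$$

**C4.** $1/A\le\lambda_0\le A$. If $s>0$, the derivatives of $\lambda_0$ up to order $d=\lceil s\rceil-1$ are bounded by $A$, and $|\lambda_0^{(d)}(t)-\lambda_0^{(d)}(t')|\le A|t-t'|^{s-d}$. If $s=0$ we set $d=0$.

Condition C3 asks for information in the pooled data only. The constant $A$ is fixed and sufficiently large in terms of $p$, $s$ and $G$. Constants $c,C>0$ may change between occurrences. They depend only on $p,s,G,A$ and the error level $\alpha$ introduced below. Logarithms are natural.

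### 2.2 Test Statistic for Pooled Data

Let $U=(U_\beta^\top,U_\theta^\top)^\top$ and $\mathcal I$ be the partial likelihood score and observed information for $\gamma$, computed from all $N$ subjects. Let $\hat\beta$ solve $U_\beta(\beta,0)=0$. The statistic of Grambsch and Therneau (1994) is

$$T(G)=U_\theta^\top\big(\mathcal I_{\theta\theta}-\mathcal I_{\theta\beta}\mathcal I_{\beta\beta}^{-1}\mathcal I_{\beta\theta}\big)^{-1}U_\theta,\tag{2}$$

with every term evaluated at $(\hat\beta,0)$.

## 3 Online Updated Tests and Their Limits

### 3.1 General Form

An *online procedure with $m$ bits* starts from a fixed state in $\{0,1\}^m$. When block $k$ arrives, it computes a new state in $\{0,1\}^m$ from the old state, the data of that block and an independent random seed. Its output is a function of the final state and the seed. An *$R$-pass procedure* goes through the stream $R$ times in this way.

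The update rules are arbitrary measurable maps and may change at every step. They may depend on $n,K,G,J,s$ and $A$, but the covariates of a block are seen only with that block. Neither the seed nor the workspace used within a block counts as storage. The cumulative and fixed-width window tests of Xue et al. (2018), with $O(\log N)$ bits per stored number, have $m=O(\log N)$.

We measure a test $\phi$ by the sum of its worst-case error probabilities over $\mathcal P(J,s)$:

$$\mathrm{Err}(\phi,\varepsilon)=\sup_{\theta=0}E\phi+\sup_{|\theta|\ge\varepsilon}E(1-\phi).$$

### 3.2 Anchored Version

Our tests use every block, but only a random part of the follow-up period. Take integers $q$ and $L$ with $q$ dividing $L$, and form the cells $I_j=((j-1)/L,j/L]$. Split these into $q$ runs of $L/q$ consecutive cells. Select one cell uniformly from each run, independently, and let $\mathcal C$ be the union of the selected cells.

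By C1 and C4, $P(T_i^*\ge1)\ge p_0$ for a constant $p_0>0$. Put $\kappa=p_0/(2A)$ and, for $i\in B_k$,

$$\omega_i(t)=\frac{nY_i(t)}{\max\{\sum_{l\in B_k}Y_l(t),\ \kappa n\}},\qquad \bar Z_k=\frac1n\sum_{i\in B_k}\omega_iZ_i,\qquad \bar Z=\frac1K\sum_{k=1}^K\bar Z_k.$$

For centered covariates $\tilde Z_i$, consider the weighted estimating function

$$\Psi(\gamma)=\frac{L}{Nq}\sum_{i=1}^N\int_{\mathcal C}\omega_i(t)\,\tilde Z_i(t)\,e^{-\gamma^\top Z_i(t)}\,dN_i(t).\tag{3}$$

Centering at $\bar Z(t)$ would eliminate the baseline hazard, but that whole curve is too large to store. Write $t^\circ$ for the left endpoint of the cell containing $t$. The anchored version $\Psi_*$ uses

$$\tilde Z_i(t)=Z_i(t)-\bar Z_k(t)+\bar Z_k(t^\circ)-\bar Z(t^\circ),\qquad i\in B_k.$$

Subjects are compared within blocks at time $t$, while blocks are compared through their means at $t^\circ$. This needs no smoothness of $\lambda_0$, but $L$ must be large relative to $J$.

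### 3.3 Polynomial Version

For $l\in\{0,d\}$, let $\mathsf P_l$ be the $L^2$ projection, on each cell, onto polynomials of degree at most $l$. Let $\Psi_l$ be (3) with

$$\tilde Z_i=Z_i-\mathsf P_l\bar Z.$$

This version places no restriction on $J$, but it has a bias that depends on the smoothness of $\lambda_0$.

### 3.4 What to Store

Replace the exponential in (3) by its Taylor polynomial of degree $D=\lceil\log N\rceil$. Polynomial approximations were used to obtain streaming summaries by Huggins et al. (2017). Let $\varphi_0,\dots,\varphi_d$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\varphi_{jl}(t)=\varphi_l(Lt-j+1)$.

For each selected cell $I_j$, each $l\le d$ and each multi-index $\nu$ with $|\nu|\le D+1$, block $k$ adds rounded values of the following quantities to running totals:

$$\begin{gathered}\bar Z_k\Big(\frac{j-1}{L}\Big),\qquad L\int_{I_j}\bar Z_k\varphi_{jl}\,dt,\qquad \sum_{i\in B_k}\int_{I_j}\omega_i\varphi_{jl}Z_i^\nu\,dN_i,\\ \sum_{i\in B_k}\int_{I_j}\omega_i\{\bar Z_k(t^\circ)-\bar Z_k(t)\}Z_i^\nu\,dN_i.\end{gathered}\tag{4}$$

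The totals determine approximations $\hat\Psi_*$, $\hat\Psi_0$ and $\hat\Psi_d$.

The anchored estimator $\hat\gamma$ minimizes $|\hat\Psi_*|$ over $|\gamma|\le A$. The polynomial estimator first takes a minimizer $\check\gamma$ of $|\hat\Psi_0|$ over that ball. It then minimizes $|\hat\Psi_d|$ over the points of the ball within distance $r_0$ of $\check\gamma$, where $r_0$ is a small constant. Either test rejects when the $\theta$ component of $\hat\gamma$ is large.

### 3.5 Asymptotic Results

For a budget of $b$ bits, define

$$L_b=\min\{J,(Nb)^{1/(2s+1)}\},\qquad \rho(b)=\Big\{\frac{\max(1,L_b/b)}{N}\Big\}^{1/2},\qquad m^*=\min\{J,N^{1/(2s)}\},$$

with $m^*=J$ when $s=0$. If $b\ge m^*$, then $L_b\le b$ and $\rho(b)=N^{-1/2}$. If $b<m^*$, then $b<L_b\le m^*$.

**Theorem 3.1.** *Let $0<\alpha<1$. There are constants $c>0$ and $N_0$ such that the following holds whenever $N\ge N_0$, $K\ge2$, $m^*\le N/\log N$ and $Rm\ge\log N$. Every $R$-pass test $\phi$ with $m$ bits satisfies*

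$$\mathrm{Err}\{\phi,\ c\rho(Rm)\}\ge1-\alpha.$$

*Moreover, for every $R$-pass estimator of $\beta$ with $m$ bits, there is a member of $\mathcal P(J,s)$ with $\theta=0$ under which its error is at least $c\rho(Rm)/2$ with probability at least $(1-\alpha)/2$.*

**Theorem 3.2.** *Let $0<\alpha<1$ and $b=m/(\log N)^{2p+1}$. There are constants $C$ and $N_0$ such that the following holds whenever $N\ge N_0$, $n\ge C\log N$, $m^*\le N$ and $b\ge C$. For suitable $q$ and $L$, one of the two estimators of Section 3.4 uses one pass and at most $m$ bits, and satisfies*

$$\sup_{\mathcal P(J,s)}P\{|\hat\gamma-\gamma|\ge C\rho(b)\}\le\alpha/2.$$

*Consequently, the test $\phi=I\{|\hat\theta|\ge C\rho(b)\}$ has $\mathrm{Err}\{\phi,2C\rho(b)\}\le\alpha$.*

The proofs are in Appendix A. The condition on $n$ holds eventually whenever $K$ grows at most polynomially in $n$, which includes the regime of Xue et al. (2018). Table 1 lists some special cases.

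**Table 1.** Consequences of Theorems 3.1 and 3.2, up to logarithmic factors.

| Covariate paths | Baseline hazard | Smallest detectable trend with polylogarithmic storage | Bits needed for the rate $N^{-1/2}$ |
|---|---|---|---|
| Bounded variation, or time-fixed | No smoothness | $N^{-1/2}$ | Polylogarithmic |
| Variation $J\le N/\log N$ | No smoothness | $(J/N)^{1/2}$ | $J$ |
| Unrestricted variation | Lipschitz | $N^{-1/3}$ | $N^{1/2}$ |
| Unrestricted variation | Smoothness $s>1/2$ | $N^{-s/(2s+1)}$ | $N^{1/(2s)}$ |

The quantity $\rho^{-2}$ is an effective sample size. For $s=0$ and $J=N/\log N$, it equals $\min(N,m\log N)$ in one pass. In that case the length of the stream is of almost no help unless the storage grows with it.

## 4 A Two-Cohort Example

### 4.1 Design

Let $\psi$ be infinitely differentiable, positive on $(0,1)$ and zero elsewhere, rising to the value $1/2$ and then falling. For $x\in\{-1,1\}^L$, put

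$$h_x(t)=\sum_{j=1}^Lx_j\,\psi(Lt-j+1).$$

The first $\lfloor K/2\rfloor$ blocks form the *early cohort*, whose size is $N_1\in[N/3,N/2]$. The other blocks form the *late cohort*. The first covariate is $0$ in the early cohort and $h_x(t)$ in the late cohort. If $p>1$, the remaining covariates are time-fixed and run cyclically through $\{-1,1\}^{p-1}$ as $i$ increases. All $C_i$ equal 1.

Write $g=g_1$ and take $0<\varepsilon\le1$. We compare two laws:

$$\begin{aligned}P_x^+:&\quad\beta=0,\quad\theta=0,&&\lambda_0=\exp(\varepsilon gh_x/2),\\ P_x^-:&\quad\beta=0,\quad\theta=(\varepsilon,0,\dots,0)^\top,&&\lambda_0=\exp(-\varepsilon gh_x/2).\end{aligned}\tag{5}$$

The late cohort has the same law under both. The early cohort also has the same law under both, once we average over $x$. The hypotheses differ in whether early events are more frequent where the late cohort's exposure $gh_x$ is positive or where it is negative. An online procedure must summarize those events before it sees that exposure.

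### 4.2 Size and Power

The pooled test works as usual on this stream.

**Proposition 4.1.** *Let $p=1$, $N\to\infty$ and $\varepsilon\to0$, with $K\ge2$, $L$ and $x$ depending arbitrarily on $N$. Under $P_x^+$, $T(G)\to\chi_1^2$ in distribution. Under $P_x^-$, $T(G)\to\infty$ in probability if $N\varepsilon^2\to\infty$.*

Online tests retain at most a fraction of order $Rm/L$ of the information.

**Proposition 4.2.** *Let $N$ be sufficiently large, $L\le N/\log N$ and $Rm\ge\log N$. Every $R$-pass test $\phi$ with $m$ bits satisfies*

$$2^{-L}\sum_x\big(E_x^-\phi-E_x^+\phi\big)\le C\big(N\varepsilon^2Rm/L\big)^{1/2}+2N^{-2}.\tag{6}$$

Suppose that $p=1$ and $1\ll N\varepsilon^2\ll L/(Rm)$. The pooled test then has asymptotically correct size and power tending to one for every exposure pattern. For every online test, however, there is a pattern on which its power exceeds its size by at most $o(1)$.

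In this design the first covariate is constant within each block, whereas Xue et al. (2018) assume invertible blockwise information. Exact singularity is not needed. Let $p=1$, and add $+a$ and $-a$ to the covariates of alternate subjects, where $0<a\le1$. Event times under $P_x^+$ are unaffected. Under $P_x^-$ each log hazard changes by $O(\varepsilon a)$, so the joint law of the observed times moves by $O(N\varepsilon^2a^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, (6) then holds with $Rm/L+a^2$ in place of $Rm/L$.

## 5 Discussion

We have determined, up to logarithmic factors, the storage an online PH test needs when the blocks may differ in their covariates. Summaries of polylogarithmic size suffice for the rate $N^{-1/2}$ when the covariate paths have bounded variation. When the paths may oscillate freely, no redesign of the statistic achieves this under any fixed degree of smoothness of the baseline hazard.

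The proof of Theorem 3.1 uses only the number of bits that pass between the two halves of the stream. It therefore also applies to divide-and-conquer and federated methods with any number of rounds, with total communication in place of $Rm$.

The results have several limits. The lower bound is a worst case over heterogeneous streams. It does not apply to identically distributed blocks, and it does not conflict with the null distribution obtained by Xue et al. (2018). The logarithmic and Kaplan–Meier transformations fall outside our assumption on $G$. The tests of Section 3 serve to show that the bound is sharp: they use known $J$, $s$ and $A$, and their critical values are conservative. The exact logarithmic factor, adaptation to $J$ and $s$, and a $\chi^2$ calibration remain open.

## Appendix A: Proofs

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. Besides the Pinsker and Chernoff inequalities, we use three standard facts (Boucheron et al., 2013).

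- The variational inequality: $\int f\,d\mu'\le\mathrm{KL}(\mu'\|\mu)+\log\int e^f d\mu$.
- If $P(|V|>z\sigma)\le Ce^{-z^2/C}$ for all $z>0$, then $Ee^{t(V-EV)}\le e^{C'\sigma^2t^2}$ for all real $t$, where $C'$ depends only on $C$.
- The Efron–Stein bound: a function of independent variables that changes by at most $a_i$ when the $i$th variable changes has variance at most $\sum_ia_i^2$.

### A.1 An Information Inequality

Steps 1 and 3 below follow the approach of Hadar et al. (2019) to binary and Gaussian correlation, which builds on Liu et al. (2017). Step 2 supplies the one-coordinate bound needed for our data. Sub-Gaussian conditions were used for one-way contraction of information by Raginsky (2016).

**Lemma A.1.** *Under $Q$, let $x_1,\dots,x_L,W_1,\dots,W_L$ be independent, with $x_j$ a uniform sign and $W_j\sim\mu_j$. Suppose that $|r_j|\le1/2$ and $\int e^{tr_j}d\mu_j\le e^{vt^2/2}$ for all real $t$, where $0<v\le1/24$. Let $P$ have density $\prod_j\{1+x_jr_j(W_j)\}$ with respect to $Q$. Let $\Pi$ take at most $2^b$ values, with conditional law*

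$$\Pr(\Pi=y\mid x,W)=F_y(x)H_y(W)\tag{7}$$

*under both $P$ and $Q$. Then $\mathrm{KL}(P_\Pi\|Q_\Pi)\le34\,vb$.*

*Proof.* Each $r_j$ has mean zero, so $x$ and $W$ have the same marginal laws under $P$ and $Q$. Mutual information is computed under $P$ unless marked otherwise. By the chain rule,

$$\Delta:=I(x;W)-I(x;W\mid\Pi)=I(\Pi;x)-I(\Pi;x\mid W),$$

and

$$I(\Pi;x,W)=\Delta+I(\Pi;x\mid W)+I(\Pi;W\mid x).\tag{8}$$

*Step 1: reduction to $\Delta$.* By (7), $x$ and $W$ are independent given $\Pi$ under $Q$. The divergence of a joint law from any product law is at least its mutual information. Hence

$$I(x;W)=\mathrm{KL}(P_{x,W,\Pi}\|Q_{x,W,\Pi})\ge\mathrm{KL}(P_\Pi\|Q_\Pi)+I(x;W\mid\Pi),$$

so $\mathrm{KL}(P_\Pi\|Q_\Pi)\le\Delta$.

*Step 2: the case $L=1$.* Put $\bar x=E_Q(x\mid\Pi)$ and $\bar r=E_Q(r\mid\Pi)$. The densities of $P$ with respect to $Q$ on $(\Pi,x)$, on $(\Pi,W)$ and on $\Pi$ are $1+x\bar r$, $1+\bar xr$ and $1+\bar x\bar r$. Also, (7) gives $Q(y\mid x)Q(y\mid W)=Q(y)Q(y\mid x,W)$. Therefore

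$$\Delta=E_P\log\frac{P(\Pi\mid x)P(\Pi\mid W)}{P(\Pi)P(\Pi\mid x,W)}=E_P\log\frac{(1+x\bar r)(1+\bar xr)}{1+\bar x\bar r}\le E_Q\bar r^2+E_Q(\bar x^2r^2).$$

The last step bounds two Kullback–Leibler divergences by $\chi^2$ divergences and drops the third, which is nonnegative.

Let $k(\Pi)=\mathrm{KL}(Q_{W\mid\Pi}\|\mu)$, so that $E_Qk=I_Q(\Pi;W)$. The variational inequality with $f=tr$, optimized over $t$, gives $\bar r^2\le2vk$. Averaging the bound on $\int e^{tr}d\mu$ over $t\sim N\{0,1/(2v)\}$ gives $\int e^{r^2/(4v)}d\mu\le\sqrt2$, and hence $E_Q(r^2\mid\Pi)\le4vk+2v$. Finally, $\bar x^2\le1$, and $E_Q\bar x^2\le2I_Q(\Pi;x)$ by Pinsker's inequality. Since $x$ and $W$ are independent under $Q$,

$$\Delta\le6vI_Q(\Pi;W)+4vI_Q(\Pi;x)\le6vI_Q(\Pi;x,W).$$

Because $|r|\le1/2$, $P$ is an equal mixture of $Q$ and another probability law. Concavity of mutual information in the input law gives $I_Q(\Pi;x,W)\le2I(\Pi;x,W)$. Using (8) and $12v\le1/2$, we obtain

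$$\Delta\le24v\{I(\Pi;x\mid W)+I(\Pi;W\mid x)\}.\tag{9}$$

*Step 3: general $L$.* Let $O_j=(x_{<j},W_{>j})$. Given $O_j$, the pair $(x_j,W_j)$ keeps its law, and $(x_j,W_j)$, $x_{>j}$ and $W_{<j}$ are independent. Integrating out the last two preserves the form (7), so (9) holds conditionally on $O_j$.

Conditioning on a further variable that is conditionally independent of one argument cannot decrease mutual information. Thus

$$\begin{aligned}I(\Pi;x_j\mid x_{<j})&\le I(\Pi;x_j\mid O_j),\\ I(\Pi;x_j\mid W_j,O_j)&\le I(\Pi;x_j\mid x_{<j},W),\\ I(\Pi;W_j\mid x_j,O_j)&\le I(\Pi;W_j\mid W_{>j},x).\end{aligned}$$

These inequalities, the chain rule and (9) give

$$\begin{aligned}\Delta&\le\sum_j\{I(\Pi;x_j\mid O_j)-I(\Pi;x_j\mid W_j,O_j)\}\\&\le24v\{I(\Pi;x\mid W)+I(\Pi;W\mid x)\}\le48\,vb\log2\le34\,vb.\qquad\square\end{aligned}$$

### A.2 Proof of Proposition 4.2

Put $\sigma^2=N\varepsilon^2/L$. We may assume that $\sigma^2Rm$ is below a small constant, since otherwise (6) is trivial for large $C$. Then $\sigma^2\log N$ is also small. It suffices to prove (6) for each fixed value of the seed. Let $x$ be uniform on $\{-1,1\}^L$.

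*Independent cells.* Realize each early event time as the first point of a Poisson process with intensity $\lambda_0$. Let $W_j$ consist of the restrictions of these $N_1$ processes to $I_j$. The early data are a function of $W=(W_1,\dots,W_L)$, and the pairs $(x_j,W_j)$ are independent.

Put $f_j(t)=\varepsilon g(t)\psi(Lt-j+1)/2$. Let $\mu_j^\pm$ be the law of $W_j$ under the intensity $e^{\pm f_j}$, and let $\mu_j=(\mu_j^++\mu_j^-)/2$. Then $d\mu_j^\pm/d\mu_j=1\pm r_j$, where $r_j=\tanh\ell_j$ and

$$\ell_j=\frac12\log\frac{d\mu_j^+}{d\mu_j^-}=\sum_{\text{points }t\text{ of }W_j}f_j(t)-N_1\int_{I_j}\sinh f_j.$$

So under the two hypotheses, $(x,W)$ has densities $\prod_j(1\pm x_jr_j)$ with respect to the same product law $Q$.

*Tails.* We have $|f_j|\le C\varepsilon$. For $|t|\le1/\varepsilon$, the Poisson exponential formula gives

$$\log\int e^{t\ell_j}d\mu_j^\pm=N_1\int_{I_j}\big\{(e^{tf_j}-1)e^{\pm f_j}-t\sinh f_j\big\}\le A_1\sigma^2(t^2+|t|)$$

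for a constant $A_1\ge1$. Given $z>0$, take $|t|=\min(z,\sqrt{\log N})/(2A_1\sigma)$. This is at most $1/\varepsilon$ because $L\le N/\log N$. Since $\sigma\le1$ and $|r_j|\le|\ell_j|$, Chernoff's inequality yields

$$\mu_j(|r_j|>z\sigma)\le C\exp\{-z\min(z,\sqrt{\log N})/C\}.\tag{10}$$

*Truncation.* Choose $z_0$, a constant multiple of $\sqrt{\log N}$, so that (10) is at most $N^{-3}$ at $z=z_0$. Let $\tilde r_j$ be $r_jI(|r_j|\le z_0\sigma)$ minus its mean under $\mu_j$. Since $|r_j|\le1$ and $\int r_j\,d\mu_j=0$,

$$\int|r_j-\tilde r_j|\,d\mu_j\le2N^{-3},\qquad|\tilde r_j|\le2z_0\sigma\le1/2.$$

For $z\le z_0$ the bound (10) is at most $Ce^{-z^2/C}$, after enlarging $C$. Hence both $\tilde r_j$ and $-\tilde r_j$ satisfy the conditions of Lemma A.1 with $v=C\sigma^2\le1/24$. Replacing every $r_j$ by $\tilde r_j$ changes each of the two laws by at most $LN^{-3}\le N^{-2}$ in total variation.

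*The stored states.* Let $\Pi$ list the states at the end of the early cohort and at the end of the late cohort, in every pass. It has at most $2^{2Rm}$ values and determines $\phi$.

A given list occurs exactly when two conditions hold. The early data must carry each listed state at which they are entered to the next listed state, and the late data must do the same. The first condition depends only on $W$. Given $x$, the late data are independent of $W$ and have the same law under both hypotheses. Thus (7) holds, with the same $F$ and $H$ under both.

By Lemma A.1 and Pinsker's inequality, each of the two laws of $\Pi$ is within $(34vRm)^{1/2}+N^{-2}$ of $Q_\Pi$ in total variation. The triangle inequality gives (6). $\square$

### A.3 Proof of Theorem 3.1

We first check that the laws (5) belong to $\mathcal P(J,s)$ when $L\le J$ and $\varepsilon\le L^{-s}$. The total variation of $h_x$ is $L$, which gives C1, and C2 is immediate. The Hölder norm of order $s$ of $gh_x$ is $O(L^s)$, uniformly in $x$. Hence $\exp(\pm\varepsilon gh_x/2)$ satisfies C4.

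For C3, let $\pi=N_1/N$. The empirical covariance matrix of the $X_i(t)$ is

$$\mathrm{diag}\{\pi(1-\pi)h_x(t)^2,1,\dots,1\}+O(1/N).$$

Each matrix $\int(1,g_l)^\top(1,g_l)\,dt$ is positive definite. The matrix $\int h_x^2(1,g)^\top(1,g)\,dt$ does not depend on $x$ and is positive definite for every $L$. As $L\to\infty$, it converges to $\int\psi^2\cdot\int(1,g)^\top(1,g)\,dt$. Its least eigenvalue is therefore bounded below uniformly in $L$, and C3 follows for large $N$.

Let $b=Rm$ and $\varepsilon=c\rho(b)$ with $c\le1$. For any test, $\mathrm{Err}(\phi,\varepsilon)$ is at least one minus the left side of (6).

If $b<m^*$, take $L=\lfloor L_b\rfloor\le N/\log N$. Since $L_b^{2s+1}\le Nb$, we have $\varepsilon\le L_b^{-s}\le L^{-s}$. Also $N\varepsilon^2b/L\le2c^2$. By Proposition 4.2, the left side of (6) is at most $\alpha$ for small $c$ and large $N$.

If $b\ge m^*$, take $L=1$. For each $x$, the divergence between the two laws of the entire dataset is at most that between the underlying Poisson processes, which is $O(N\varepsilon^2)=O(c^2)$. Pinsker's inequality gives the same conclusion.

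For estimation, replace $g$ by 1 in (5), and let $P_x^-$ have $\beta=(\varepsilon,0,\dots,0)^\top$ and $\theta=0$. The design is unchanged, and the proof of Proposition 4.2 used only that $g$ is bounded. Apply the preceding bound to the test that rejects when the estimate of $\beta_1$ is at least $\varepsilon/2$. Its two average error probabilities sum to at least $1-\alpha$, and either error implies an estimation error of at least $\varepsilon/2$. $\square$

### A.4 Proof of Theorem 3.2

Write $\gamma_0$ for the true parameter and $u=\gamma_0-\gamma$. Write $\langle f\rangle=(L/q)\int_{\mathcal C}f\,dt$, whose mean over the selection of cells is $\int_0^1f\,dt$. Assume for now that $q\le N$ and $L\le N^2$.

We have $Y_i\le\omega_i\le Y_i/\kappa$, and $|Z_i|\le B$ for a constant $B\ge1$. The projections $\mathsf P_l$ are bounded in the supremum norm, so every version of $\tilde Z_i$ is bounded.

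*Step 1: storage.* There are $O\{q(\log N)^{2p}\}$ running totals in (4), each bounded by $N^C$. The Taylor remainder is at most $e^{AB}(AB)^{D+1}/(D+1)!$, which is below $N^{-4}$ for large $N$. Truncation therefore changes (3) by $O(N^{-2})$.

Each truncated function is a polynomial of degree at most two in the totals, with at most $N^C$ terms and coefficients bounded by $N^C$. Round each increment to a multiple of a sufficiently high fixed power of $1/N$. Then $\sup_{|\gamma|\le A}|\hat\Psi-\Psi|\le1/N$ for each version. The storage is at most $A_2\,q(\log N)^{2p+1}$ bits, for a constant $A_2\ge1$.

*Step 2: noise.* Replacing $dN_i$ in (3) by its compensator gives

$$\bar\Psi(\gamma)=\Big\langle\frac{\lambda_0}N\sum_i\omega_i\tilde Z_i\,e^{u^\top Z_i}\Big\rangle.$$

We claim that, for each version,

$$E\sup_{|\gamma|\le A}|\Psi(\gamma)-\bar\Psi(\gamma)|\le C\{L/(Nq)\}^{1/2}.\tag{11}$$

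Condition on $\mathcal C$, and let $M_i$ be the martingale associated with $N_i$. Expanding the exponential bounds the supremum by $\sum_\nu A^{|\nu|}|\xi_\nu|/\nu!$, where

$$\xi_\nu=\frac L{Nq}\sum_i\int_{\mathcal C}\omega_i\tilde Z_iZ_i^\nu\,dM_i.$$

For the anchored version the integrand is predictable. The martingale isometry gives $E|\xi_\nu|\le CB^{|\nu|}\{L/(Nq)\}^{1/2}$.

For the polynomial versions, the projection of $\bar Z$ on $I_j$ has coefficients $z_{jl}=L\int_{I_j}\bar Z\varphi_{jl}\,dt$. Replacing them by their expectations makes the integrand predictable, and the same bound applies. Changing one event time changes $\bar Z$ by at most $C/N$ uniformly, so $E|z_{jl}-Ez_{jl}|^2\le C/N$. By the Cauchy–Schwarz inequality on each selected cell, the expected cost of the replacement is at most

$$\frac L{Nq}\cdot Cq\cdot N^{-1/2}\cdot B^{|\nu|}\Big(\frac NL\Big)^{1/2}=CB^{|\nu|}\frac{\sqrt L}N\le CB^{|\nu|}\Big(\frac L{Nq}\Big)^{1/2}.$$

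Since $\sum_\nu(AB)^{|\nu|}/\nu!=e^{2pAB}$, (11) follows. Let $\eta$ be the largest value of $|\hat\Psi-\bar\Psi|$ over the versions and over $|\gamma|\le A$. By Markov's inequality and Step 1, with probability at least $1-\alpha/8$,

$$\eta\le C\{L/(Nq)\}^{1/2}.\tag{12}$$

*Step 3: information.* By C2, each block has on average at least $2\kappa n$ subjects at risk at time 1. With probability at least $1-Ke^{-\kappa n/4}\ge1-\alpha/8$, every block has at least $\kappa n$. We work on this event, on which $\sum_{i\in B_k}\omega_i(t)=n$ for all $k$ and $t$.

Put $V_u=N^{-1}\sum_i\omega_i\{u^\top(Z_i-\bar Z)\}^2$. Writing this variance as a sum over pairs gives $\langle V_u\rangle\ge u^\top\Sigma u$, where

$$\Sigma=\frac1{2N^2}\sum_{i,l\in\mathcal U}Y_i(1)Y_l(1)\big\langle(Z_i-Z_l)(Z_i-Z_l)^\top\big\rangle.$$

By C2 and C3, the least eigenvalue of the unconditional mean $E\Sigma$ is at least $p_0^2/A^2$. An entry of $\Sigma$ changes by $O(1/N)$ with one event time and by $O(1/q)$ with one selected cell, so its variance is $O(1/q)$. If $q$ exceeds a large constant, then outside a further event of probability $\alpha/8$,

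$$\langle V_u\rangle\ge c|u|^2\quad\text{for all }u.\tag{13}$$

We will combine (13) with the inequality $(y-z)(e^y-e^z)\ge c(y-z)^2$, valid for bounded $y$ and $z$.

*Step 4: the anchored estimator.* Here $\sum_i\omega_i\tilde Z_i=0$ at every $t$. Thus $\bar\Psi_*(\gamma_0)=0$, and $e^{u^\top Z_i}$ may be replaced by $e^{u^\top Z_i}-e^{u^\top\bar Z}$ in $\bar\Psi_*$. Comparing $\tilde Z_i$ with $Z_i-\bar Z$ gives

$$u^\top\bar\Psi_*(\gamma)\ge c\langle V_u\rangle-C|u|^2\Omega,\qquad\Omega=\frac1K\sum_k\big\langle|\bar Z_k(t)-\bar Z_k(t^\circ)|\big\rangle.$$

The function $\bar Z_k$ is the product of a bounded monotone function and $n^{-1}\sum_{i\in B_k}Y_iZ_i$. Its total variation, averaged over $k$, is therefore at most $CJ$. Averaging over the selection of cells gives $E\Omega\le CJ/L$.

Suppose that $L\ge A_3J$ for a sufficiently large constant $A_3\ge1$. Outside a further event of probability $\alpha/8$, we then have $|\bar\Psi_*(\gamma)|\ge c|u|$ for all $|\gamma|\le A$. By the definition of $\hat\gamma$,

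$$c|\hat\gamma-\gamma_0|\le|\hat\Psi_*(\hat\gamma)|+\eta\le|\hat\Psi_*(\gamma_0)|+\eta\le2\eta.\tag{14}$$

*Step 5: the polynomial estimator.* Let $s>0$ and $s'=\min(s,1)$. Because $\mathsf P_l$ is self-adjoint on each cell,

$$\bar\Psi_l(\gamma_0)=\big\langle\bar Z(\lambda_0-\mathsf P_l\lambda_0)\big\rangle.$$

By C4, $|\bar\Psi_0(\gamma_0)|\le CL^{-s'}$ and $|\bar\Psi_d(\gamma_0)|\le CL^{-s}$.

For the first stage, put $z=\mathsf P_0\bar Z$. Then

$$u^\top\bar\Psi_0(\gamma)=\Big\langle\frac{\lambda_0}N\sum_i\omega_i\,u^\top(Z_i-z)\big(e^{u^\top Z_i}-e^{u^\top z}\big)\Big\rangle+\big\langle\lambda_0e^{u^\top z}u^\top(\bar Z-z)\big\rangle.$$

The first term is at least $c\langle V_u\rangle$. On each cell $z$ is constant and $\bar Z-z$ integrates to zero, so the second term is $O(|u|L^{-s'})$. Hence $|\bar\Psi_0(\gamma)|\ge c|u|-CL^{-s'}$. Arguing as in (14),

$$|\check\gamma-\gamma_0|\le C(\eta+L^{-s'}).\tag{15}$$

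For the second stage, put $f=u^\top\bar Z$. Expanding the exponential gives

$$u^\top\{\bar\Psi_d(\gamma)-\bar\Psi_d(\gamma_0)\}=\langle\lambda_0V_u\rangle+\big\langle\lambda_0f(f-\mathsf P_df)\big\rangle+O(|u|^3).$$

The integral of $f(f-\mathsf P_df)$ over each cell is nonnegative. Replacing $\lambda_0$ by its cell average shows that the middle term is at least $-C|u|^2L^{-s'}$. So there is a constant $r_0>0$ such that, for $L$ above a large constant,

$$|\bar\Psi_d(\gamma)-\bar\Psi_d(\gamma_0)|\ge c|u|\quad\text{whenever }|u|\le2r_0.$$

If the right side of (15) is at most $r_0$, the second search region contains $\gamma_0$ and lies within $2r_0$ of it. In that case

$$|\hat\gamma-\gamma_0|\le C(\eta+L^{-s}).\tag{16}$$

*Step 6: choice of $q$ and $L$.* Since $m^*\le N$, replacing $b$ by $\min(b,N)$ does not change $\rho(b)$. We may thus assume $b\le N$, and then $L_b\le N$.

Take $q=\lfloor b/A_2\rfloor$, and let $L$ be the least multiple of $q$ that is at least $A_3L_b$. The storage is at most $m$, and $q\le L\le N^2$ for large $N$. Moreover,

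$$\frac L{Nq}\le\frac1N+\frac{A_3L_b}{Nq}\le C\min\{\rho(b)^2,\ 1/b\}.$$

When $b$ exceeds a large constant, $q$ and $L$ are therefore as large as Steps 3 and 5 require. When $s>0$, the right side of (15) is then also at most $r_0$.

If $L_b=J$, which is always so when $s=0$, use the anchored estimator and (14). Otherwise $L^{-s}\le(Nb)^{-s/(2s+1)}\le\rho(b)$, and we use the polynomial estimator and (16). In either case (12) bounds the error by a constant multiple of $\rho(b)$, outside events of total probability at most $\alpha/2$. The statement about the test follows from the triangle inequality. $\square$

### A.5 Proof of Proposition 4.1

All hazards tend to 1 uniformly, so the fraction at risk in each cohort converges to $e^{-t}$, uniformly in probability. The risk-weighted variance of the covariate is thus $h_x(t)^2\{\pi(1-\pi)+o_p(1)\}$, uniformly in $t$ and in $\gamma$ over any shrinking neighborhood of zero. By Chebyshev's inequality, uniformly over such a neighborhood,

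$$N^{-1}\mathcal I(\gamma)=\Gamma+o_p(1),\qquad\Gamma=\pi(1-\pi)\int_0^1h_x^2\,(1,g)^\top(1,g)\,e^{-t}dt.$$

As in Appendix A.3, the eigenvalues of $\Gamma$ are bounded away from zero and infinity. Passing to subsequences, we may assume that $\Gamma$ converges.

At the true value $\gamma_0=(0,\theta)^\top$, the martingale $N^{-1/2}U(\gamma_0)$ has jumps of order $N^{-1/2}$ and predictable variation $\Gamma+o_p(1)$. By the martingale central limit theorem, it is asymptotically normal with covariance $\lim\Gamma$. Concavity of the log partial likelihood then gives $\hat\beta=O_p(N^{-1/2}+|\theta|)$.

Put $\tau^2=\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11}$. Expanding both score components about $\gamma_0$ and using $U_\beta(\hat\beta,0)=0$ gives

$$U_\theta(\hat\beta,0)=U_\theta(\gamma_0)-\frac{\Gamma_{12}}{\Gamma_{11}}U_\beta(\gamma_0)+N\tau^2\theta+o_p(\sqrt N+N|\theta|).$$

The variance term in (2) is $N\{\tau^2+o_p(1)\}$. Hence

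$$T(G)=\big\{\zeta_N+\tau\sqrt N\theta+o_p(1+\sqrt N|\theta|)\big\}^2,$$

where $\zeta_N\to N(0,1)$ in distribution. Taking $\theta=0$ and $\theta=\varepsilon$ gives the two statements. $\square$
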